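\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bH}{{\boldsymbol H}}
\newcommand{\bS}{{\boldsymbol S}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Error Bound for Causal Effect Estimation\\ with Diffusion-Generated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Causal Effect Estimation (ACEE) imputes counterfactual outcomes with a conditional diffusion model trained by knowledge transfer. Its error bound, due to Chen, Shen and Pan, rests on a long theory of conditional score approximation and generation accuracy. We give a direct proof from four short lemmas. The central one writes the score, locally in time, as a power series whose coefficients are as smooth in the state and the covariates as the data density. The standard approximation theorem for H\"older functions then supplies the score network, at every smoothness and every noise level. The only other results we import are time reversal and Girsanov's formula. We recover the stated rate with a smaller power of the logarithm. Our bound also displays three quantities that the original statement leaves out, and examples show that none of them can be deleted.
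\end{abstract}

\noindent\textbf{Keywords:} causal effect estimation, conditional diffusion models, score approximation, knowledge transfer, unmeasured confounding

\section{Introduction}

An observational study shows each unit under a single treatment value, so the outcomes needed for a causal comparison have to be imputed. The ACEE method of \citet{acee} imputes them with a conditional diffusion model. The model conditions on a proxy for the unmeasured confounders, borrows a $d$-dimensional embedding from a source sample, and is fitted to a target sample of size $n$. The main theorem of that paper, its Theorem 5, bounds the mean absolute error of the estimated total effect by
\begin{equation}\label{eq:old}
O\Bigl(n^{-\frac{\beta}{1+d+2\beta}}(\log n)^{\max\{11,(\beta+5)/2\}}+M^{-1/2}+\epsilon_s\Bigr).
\end{equation}
Here $\beta$ is the smoothness of the conditional density, $M$ is the Monte Carlo size, and $\epsilon_s$ is the error of the source model.

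Most of the work behind \eqref{eq:old} is done in other papers. The proof quotes a total variation bound for transfer learning \citep[Theorem 1]{tian} and adapts an analysis of posterior means \citep[Propositions 4.5 and 5.4]{fu}. Underneath lies the score approximation theory of \citet{fu}. Following the strategy of \citet{oko}, it diffuses local polynomials, treats the numerator and the denominator of the score separately, and implements each piece by a network. A recent treatment of the same density class \citep{zhu} still quotes that construction, and it truncates the loss before applying concentration.

Shorter routes have been found for unconditional models. \citet{holk} interpolate fixed-time networks in time, for reflected diffusions. \citet{sal} combine a general approximation theorem with Taylor expansions in time. They rely on the regularity theory of \citet{steph}, and use polynomially many networks to lose only logarithmic factors. Closest to our argument, \citet[Theorem 3.1]{gao} prove analyticity of the denoiser by reweighting the posterior at a real center, a device they trace to earlier work on flow matching. For smoothness above two they add a second construction at small noise, based on a piecewise polynomial density and truncated Gaussian moments.

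We use the same separation of time from space and the same reweighting. The additional observation is that, for the densities in ACEE, reweighting bounds the whole \emph{H\"older norm} of the score at complex times. Cauchy's formula passes this bound to the Taylor coefficients in time, and a few logarithmic factors' worth of ordinary H\"older functions then describe the entire score.

We make three contributions.
\begin{itemize}
\item Proof technique: The score network is built without spatial cells, diffused polynomials, a division network or a separate small-noise regime. The loss is never truncated, because we compare only bounded networks with one another. One entropy inequality takes us from the score error to the generated mean, with no total variation step and no uniform tail bound for the sampler.

\item Statistical guarantee: For the same estimator and every $\beta>0$, Theorem \ref{thm:main} yields \eqref{eq:old} with logarithmic exponent $\max\{4,(\beta+2)/2\}$.

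\item Scope of the hypotheses: For the implementable sampler, the assumptions printed with \eqref{eq:old} do not by themselves imply it. They leave uncontrolled an overlap coefficient, the effect of training on estimated proxies, and the approximation error of the source model. Theorem \ref{thm:main} holds under the printed assumptions and displays these three quantities. It gives \eqref{eq:old} when they are negligible, and Proposition \ref{prop:needed} shows that each must be controlled.
\end{itemize}

Section \ref{sec:dag} defines the estimand and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. The Appendix specifies the diffusion model and contains all proofs.

\section{Causal Effects Estimation under a Directed Acyclic Graph}\label{sec:dag}

Let $\bX=(X_1,\dots,X_p)$ follow a structural equation model on a directed acyclic graph, with unmeasured exogenous confounders $\bH$. Fix a causal order in which $k$ precedes $j$, and let $k^-$ index the predecessors of $k$. Write $Y=X_j$. The estimand is the total effect
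\[
\tau=\E\bigl[\E[Y\mid X_k=x_1,\bX_{k^-},\bH]-\E[Y\mid X_k=x_0,\bX_{k^-},\bH]\bigr].
\]
The proxy for $\bH$ is $\bS=\E[\bX\mid\bH]$, and $\widehat\bS$ is an estimate of it. Put $\bZ=(\bX_{k^-},X_k,\bS)$, and let $\bZ(x)$ be this vector with $X_k$ set to $x$. Define $\widehat\bZ$ and $\widehat\bZ(x)$ likewise from $\widehat\bS$.

\begin{assumption}[Proxy Sufficiency]\label{a:proxy}
$Y-S_j\perp\bH\mid(\bS_{j^-},\bX_{k^-},X_k)$.
\end{assumption}

For each target observation $i$ and each $x\in\{x_0,x_1\}$, ACEE runs a fitted sampler $M$ times at the conditioning value $\widehat\bZ_i(x)$. The runs are independent given the data. With outputs $\widehat Y_i^{(m)}(x)$, the estimator is\footnote{Section 3 of \citet{acee} prints $\bS$ as a residual and omits the average over $i$. On both points we follow the proofs in that paper.}
\[
\widehat\tau=\frac1{nM}\sum_{i=1}^n\sum_{m=1}^M\bigl\{\widehat Y_i^{(m)}(x_1)-\widehat Y_i^{(m)}(x_0)\bigr\}.
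\]

\section{Theoretical Properties of ACEE}\label{sec:theory}

The target sample consists of $n$ independent copies of $(Y,\bZ)$, and the source sample of $n_s$ independent copies of $(Y^s,\bZ^s)$. The estimator sees only the estimated proxies. These may depend on the whole of their own sample, provided that the triples $(Y_i,\bZ_i,\widehat\bZ_i)$ in a sample share one law. The two samples are independent. In both, the law of the outcome depends on the conditioning vector only through an embedding $h^0$. This embedding and the candidates $h\in\Theta_h$ take values in $[0,1]^d$.

Let $\ell$ be the score matching loss and $\cF$ the ReLU class of Appendix \ref{app:cdm}. Their source counterparts $\ell_s$ and $\cF_s$ may have the same tuning or any other. Training has two stages, with measurable minimizers:
\[
(\widehat\theta_s,\widehat h)\in\operatorname*{argmin}_{\theta\in\cF_s,\,h\in\Theta_h}\sum_{i=1}^{n_s}\ell_s(Y_i^s,\widehat\bZ_i^s;\theta,h),
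\qquad
\widehat\theta\in\operatorname*{argmin}_{\theta\in\cF}\sum_{i=1}^{n}\ell(Y_i,\widehat\bZ_i;\theta,\widehat h).
\]
With $\theta^0$ the true score, set
\[
\mathcal E(\theta,h)=\E\bigl[\ell(Y,\widehat\bZ;\theta,h)-\ell(Y,\bZ;\theta^0,h^0)\bigr],\qquad
\delta(h)=\inf_{\theta\in\cF}\mathcal E(\theta,h).
\]
Define $\mathcal E_s$ and $\delta_s$ in the same way for the source, and let $\rho_s^2=\mathcal E_s(\widehat\theta_s,\widehat h)$.

\begin{assumption}[Transferability]\label{a:transfer}
For some $c_1>0$ and all $h\in\Theta_h$, we have $|\delta(h)-\delta(h^0)|\le c_1|\delta_s(h)-\delta_s(h^0)|$.
\end{assumption}

\begin{assumption}[Source Error]\label{a:source}
For some $c_2,\xi>0$ and all $x\ge\epsilon_s^2$, we have $P(\rho_s^2\ge x)\le\exp(-c_2n_s^{1-\xi}x)$. The sequence $\epsilon_s$ satisfies $n_s^{1-\xi}\epsilon_s^2\to\infty$.
\end{assumption}

Let $\phi_v$ be the $N(0,v)$ density. We use the usual H\"older norm $\|g\|_\beta$. It is the sum of the sup norms of $g$ and its partial derivatives of order less than $\beta$, plus the $(\beta+1-\lceil\beta\rceil)$-H\"older seminorms of the derivatives of order $\lceil\beta\rceil-1$.

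\begin{assumption}[Conditional Density]\label{a:density}
Given $\bZ=\bz$, the target outcome has density $\phi_v(y)f(y,h^0(\bz))$ for a constant $v>0$. On $\mathbb R\times[0,1]^d$, we have $f\ge c_f>0$ and $\|f\|_\beta\le B$.
\end{assumption}

If $X_k=x_0$ or $X_k=x_1$ is a null event, conditioning on it refers to the structural model, and Assumptions \ref{a:proxy} and \ref{a:density} are understood to hold there too. Let $\mu(\bz)$ be the mean of the density in Assumption \ref{a:density}. Let $\widehat\mu(\bz)$ be the mean output of the fitted sampler at $\bz$, and put $\widehat\eta(\bX_{k^-},\bS)=\widehat\mu(\bZ(x_1))-\widehat\mu(\bZ(x_0))$.

\begin{assumption}[Proxy Estimation]\label{a:est}
Let $\bar\eta$ be the population mean of $\widehat\eta(\bX_{k^-},\bS)$ with the fitted model held fixed. Then $\E|n^{-1}\sum_i\widehat\eta(\bX_{k^-,i},\widehat\bS_i)-\bar\eta|=O(n^{-1/2})$.
\end{assumption}

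These are Assumptions 3--7 of \citet{acee}. Three further quantities enter the error.
\begin{enumerate}
\item \emph{Overlap.} Let $D_{\theta,h}(\bz)$ be the integrated squared score error at $\bz$, defined in \eqref{eq:D}. Let $\cT$ be the least constant with
\[
\E D_{\theta,h}(\bZ(x))\le\cT^2\,\E D_{\theta,h}(\bZ)\qquad(\theta\in\cF,\ h\in\Theta_h,\ x\in\{x_0,x_1\}).
\]
If $P(X_k=x\mid\bX_{k^-},\bS)\ge\pi_0$ for both values, then $\cT^2\le1/\pi_0$. The original proof carries a pointwise version of this coefficient \citep[Lemma 16]{acee} and absorbs it into the $O(\cdot)$ at the last step. Any bound on that version also bounds $\cT$.

\item \emph{Proxies in training.} Let $\omega$ be the larger of
\[
\E\sup_{\theta\in\cF,\ h\in\Theta_h\cup\{h^0\}}\bigl|\ell(Y,\widehat\bZ;\theta,h)-\ell(Y,\bZ;\theta,h)\bigr|
\]
and its source counterpart. The results quoted in the original proof concern exactly observed covariates, which is the case $\omega=0$.

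\item \emph{Source approximation.} The number $\delta_s(h^0)$ is the approximation error of the source class at the true embedding. With exact proxies, it is $O(\epsilon_s^2)$ whenever no $h\in\Theta_h$ has $\delta_s(h)<\delta_s(h^0)$, because it is then at most $\E\rho_s^2$.
\end{enumerate}

Throughout, $n$ and $n_s$ are large. The positive constants $c$ and $C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $\beta$, $d$ and the constants in the assumptions. Define
\[
r_n=n^{-\frac{\beta}{1+d+2\beta}}(\log n)^{\max\{4,(\beta+2)/2\}}.
\]

\begin{theorem}[Causal effect estimation]\label{thm:main}
Tune the target model as in \eqref{eq:tuning} to a level $\epsilon\in[r_n,e^{-2}]$. Under Assumptions \ref{a:proxy}--\ref{a:est},
\begin{equation}\label{eq:general}
\E|\widehat\tau-\tau|\lesssim\epsilon+\frac1{\sqrt M}+\frac{\cT^2}{\epsilon}\bigl\{\epsilon^2+\epsilon_s^2+\omega+|\delta_s(h^0)|\bigr\}.
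\end{equation}
In particular, if $\epsilon\asymp\min\{r_n+\epsilon_s,1\}$ and
\begin{equation}\label{eq:tacit}
\cT=O(1),\qquad\omega=O(r_n^2+\epsilon_s^2),\qquad\delta_s(h^0)=O(r_n^2+\epsilon_s^2),
\end{equation}
then
\begin{equation}\label{eq:rate}
\E|\widehat\tau-\tau|=O\bigl(r_n+M^{-1/2}+\epsilon_s\bigr).
\end{equation}
\end{theorem}

The bound \eqref{eq:rate} implies \eqref{eq:old}. The original statement does not specify the tuning. Ours does not depend on $\epsilon_s$ in the regime $\epsilon_s\lesssim r_n$ that motivates transfer learning.

Condition \eqref{eq:tacit} is not printed in the original statement, but the conclusion can fail without any one of its parts.

\begin{proposition}\label{prop:needed}
Start the sampler from $N(0,1)$ and take $\epsilon=r_n$. For each of the three requirements in \eqref{eq:tacit}, there is a sequence of models that satisfies the other two, satisfies Assumptions \ref{a:proxy}--\ref{a:est} with fixed constants and $\epsilon_s\asymp r_n$, and has $\E|\widehat\tau-\tau|\ge c$ for every $M$.
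\end{proposition}

\section{Discussion}\label{sec:disc}

Smoothness of the density enters the proof only through Lemma \ref{lem:series} and its consequence, Lemma \ref{lem:approx}. The statistical and sampling lemmas use just the bounds $c_f\le f\le B$. Like the original theorem, ours concerns exact empirical minimizers and a continuous-time sampler. The consistency of the bias-corrected estimator \citep[Theorem 6]{acee} is a separate result that we do not treat.

Two questions about \eqref{eq:tacit} remain. For a continuous treatment, bounded $\cT$ is a real restriction, since the score error must then be controlled on a null set. It would also be useful to bound $\omega$ for a concrete proxy estimator such as principal components.

\appendix

\section{Conditional Diffusion Models}\label{app:cdm}

\paragraph{Forward process.} Fix $\bz$ and let $u=h^0(\bz)$. Draw $Y_0$ from $\phi_vf(\cdot,u)$ and run $\mathrm dY_t=-\frac12Y_t\dd t+\mathrm d\mathsf B_t$, where $\mathsf B$ is a Brownian motion. Write
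\[
\alpha_t=e^{-t/2},\qquad\sigma_t^2=1-e^{-t},\qquad v_t=\alpha_t^2v+\sigma_t^2.
\]
Then $Y_t=\alpha_tY_0+\sigma_tG$, where $G$ always denotes an independent standard normal variable. Let $p_t$ be the density of $Y_t$. Its score is $\theta^0(y,u,t)=s_t(y,u)=\partial_y\log p_t(y)$. The number $v_t$ lies between $v$ and $1$, and $c_f\le f\le B$ gives
\begin{equation}\label{eq:sandwich}
c_f\,\phi_{v_t}\le p_t\le B\,\phi_{v_t}.
\end{equation}

\paragraph{Loss.} On a time window $[t_0,T]$, define
\begin{align}
\ell(y,\bz;\theta,h)&=\int_{t_0}^T\E\bigl\{\theta(\alpha_ty+\sigma_tG,h(\bz),t)+G/\sigma_t\bigr\}^2\dd t,\notag\\
D_{\theta,h}(\bz)&=\int_{t_0}^T\E\bigl\{\theta(Y_t,h(\bz),t)-s_t(Y_t,h^0(\bz))\bigr\}^2\dd t.\label{eq:D}
\end{align}
Since $s_t(Y_t,u)=-\E[G\mid Y_t]/\sigma_t$, Pythagoras' theorem gives the identity of \citet{vincent}:
\begin{equation}\label{eq:pyth}
\cR(\theta,h):=\E D_{\theta,h}(\bZ)=\E\bigl[\ell(Y,\bZ;\theta,h)-\ell(Y,\bZ;\theta^0,h^0)\bigr].
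\end{equation}
The same identity holds for the source.

\paragraph{Sampling.} Given $(\theta,h,\bz)$, the sampler solves
\begin{equation}\label{eq:sampler}
\mathrm d\widetilde Y_r=\bigl\{\tfrac12\widetilde Y_r+\theta(\widetilde Y_r,h(\bz),T-r)\bigr\}\dd r+\mathrm d\mathsf B_r,\qquad\widetilde Y_0\sim\nu_0,
\end{equation}
and returns $\widehat Y=\widetilde Y_{T-t_0}$. ACEE uses $(\theta,h)=(\widehat\theta,\widehat h)$. The implementable start is $\nu_0=N(0,1)$, as in \citet{fu} and \citet{tian}, whereas \citet{acee} write the unknown law $\nu_0=p_T$. Theorem \ref{thm:main} holds for both.

\paragraph{Networks and tuning.} The class $\cF=\cF(M_t,W,\kappa,L,K)$ consists of the ReLU networks of depth $L$ and width at most $W$ that have at most $K$ nonzero parameters, all in $[-\kappa,\kappa]$, and satisfy $|\theta(y,u,t)|\le M_t$ on $\mathbb R\times[0,1]^d\times[t_0,T]$. For $\epsilon\in[r_n,e^{-2}]$, put $\Lambda=\log(1/\epsilon)$ and $N=(\Lambda^{1+\beta/2}/\epsilon)^{(1+d)/\beta}$. With a large constant $A$, take
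\begin{equation}\label{eq:tuning}
t_0=\epsilon,\quad T=\Lambda,\quad M_t=\frac{A\sqrt\Lambda}{\sigma_t},\quad L=\lceil A\Lambda\rceil,\quad W=K=\lceil AN\Lambda^4\rceil,\quad\kappa=\frac A{\epsilon^2}.
\end{equation}
From $\epsilon\ge r_n\ge n^{-1/2}$ we get $\Lambda\le\log n$ and $N\le n^{(1+d)/(1+d+2\beta)}$. We shall use
\begin{equation}\label{eq:budget}
N\Lambda^8\le n\epsilon^2,\qquad\int_{t_0}^T\sigma_t^{-2}\dd t=\log\frac{e^T-1}{e^{t_0}-1}\le2\Lambda.
\end{equation}

\paragraph{Standard facts.} We use three results without proof.
\begin{enumerate}
\item[(F1)] \emph{Approximation} \citep[Theorem 5]{sh}. Let $\|g\|_\gamma\le1$ on $[0,1]^m$ and $0<\varrho<1/2$. Some ReLU network approximates $g$ uniformly within $\varrho$, has depth $O(\log(1/\varrho))$, and has $O(\varrho^{-m/\gamma}\log(1/\varrho))$ nonzero parameters, all in $[-1,1]$. The constants depend only on $m$ and $\gamma$.

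\item[(F2)] \emph{Time reversal} \citep{hp}. With $(\theta,h)=(\theta^0,h^0)$ and initial law $p_T$, the solution of \eqref{eq:sampler} has the law of $(Y_{T-r})_{0\le r\le T-t_0}$.

\item[(F3)] \emph{Girsanov's formula} \citep[Section 3.5]{ks}. Consider two scalar diffusions with unit noise on a bounded time interval. Let their initial laws be $\nu_1,\nu_2$, and let their drifts $b_1,b_2$ be locally Lipschitz with linear growth, uniformly in time. The relative entropy of the first terminal law with respect to the second is at most $\KL(\nu_1\|\nu_2)+\frac12\E\int(b_1-b_2)^2\dd r$, where the integral is taken along the first diffusion.
\end{enumerate}

\section{Technical Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Identification.} By Assumption \ref{a:proxy}, and because $\bS$ is a function of $\bH$,
\[
\E[Y\mid\bX_{k^-},X_k,\bH]=S_j+\E[Y-S_j\mid\bS_{j^-},\bX_{k^-},X_k].
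\]
The right side is a function of $\bZ$, so it equals $\mu(\bZ)$. Hence $\tau=\E\mu(\bZ(x_1))-\E\mu(\bZ(x_0))$.

\emph{Transfer.} This step uses the framework of \citet{tian}. By \eqref{eq:pyth}, we have $|\delta(h)-\inf_\theta\cR(\theta,h)|\le\omega$ and $-\omega\le\delta_s(\widehat h)\le\rho_s^2$. Assumption \ref{a:transfer} and Lemma \ref{lem:approx} therefore give
\[
\inf_{\theta\in\cF}\cR(\theta,\widehat h)\le\omega+\delta(h^0)+c_1|\delta_s(\widehat h)-\delta_s(h^0)|
\lesssim\epsilon^2+(\rho_s^2)_++\omega+|\delta_s(h^0)|.
\]
Integrating Assumption \ref{a:source} gives $\E(\rho_s^2)_+\le\epsilon_s^2+(c_2n_s^{1-\xi})^{-1}\lesssim\epsilon_s^2$.

Condition on the source sample, and apply Lemma \ref{lem:erm} with $h=\widehat h$ and any $\theta^*\in\cF$. Since $\widehat\theta$ minimizes the empirical loss with estimated proxies, $\E\,\Pn(\ell_{\widehat\theta}-\ell_{\theta^*})\le2\omega$. The conditional mean of $\cR(\widehat\theta,\widehat h)$ is thus at most $3\cR(\theta^*,\widehat h)+4\omega+C\epsilon^2$. Minimizing over $\theta^*$ and averaging over the source sample, we obtain
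\begin{equation}\label{eq:risk}
\E\cR(\widehat\theta,\widehat h)\lesssim\epsilon^2+\epsilon_s^2+\omega+|\delta_s(h^0)|.
\end{equation}

\emph{Conclusion.} Given the data, $\widehat\tau$ has mean $n^{-1}\sum_i\widehat\eta(\bX_{k^-,i},\widehat\bS_i)$. By Lemma \ref{lem:mean}, its variance is at most $C\Lambda/(\epsilon nM)\lesssim1/M$. With Assumption \ref{a:est}, this gives $\E|\widehat\tau-\bar\eta|\lesssim M^{-1/2}+n^{-1/2}\le M^{-1/2}+\epsilon$. Lemma \ref{lem:mean} and the definition of $\cT$ give
\[
|\bar\eta-\tau|\le\sum_{x\in\{x_0,x_1\}}\E_{\bZ}\bigl|\widehat\mu(\bZ(x))-\mu(\bZ(x))\bigr|\lesssim\epsilon+\cT^2\cR(\widehat\theta,\widehat h)/\epsilon.
\]
Inserting \eqref{eq:risk} proves \eqref{eq:general}, and hence \eqref{eq:rate} when $\epsilon_s\le1$. When $\epsilon_s>1$ we have $\epsilon\asymp1$, and $\E|\widehat\tau|+|\tau|=O(1)$ by Lemma \ref{lem:mean} and \eqref{eq:sandwich}.
\end{proof}

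\section{Technical Lemmas}

For $R\ge1$, let $\Omega_R=[-R,R]\times[0,1]^d$. On this set $\|g_1g_2\|_\beta\lesssim\|g_1\|_\beta\|g_2\|_\beta$. Also $\|1/g\|_\beta\lesssim1$ whenever $\|g\|_\beta\lesssim1$ and $|g|\ge c$. These are the product and quotient rules. They hold for complex-valued functions, with constants independent of $R$.

\begin{lemma}[Power series in time]\label{lem:series}
There are constants $c_0\in(0,1/4)$ and $C_0$ with the following property. For $R\ge1$ and $t>0$, put $\Delta_t=c_0\sigma_t^2/R^2$. Then there are real functions $g_{t,l}$ on $\Omega_R$ with $\|g_{t,l}\|_\beta\le1$ such that
\[
s_{t+w\Delta_t}(y,u)=\frac{C_0R}{\sigma_t}\sum_{l\ge0}g_{t,l}(y,u)\,w^l\qquad\text{for }(y,u)\in\Omega_R,\ -1<w<1.
\]
In particular, $|s_t(y,u)|\le C_0\max\{1,|y|\}/\sigma_t$ for all $y$.
\end{lemma}

\begin{proof}
For a time $\zeta>0$, write $\lambda_\zeta=(y-\alpha_\zeta y_0)/\sigma_\zeta$. Differentiating the Gaussian kernel gives
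\[
-\sigma_\zeta s_\zeta(y,u)=\frac{\int\lambda_\zeta e^{-\lambda_\zeta^2/2}\phi_v(y_0)f(y_0,u)\dd y_0}{\int e^{-\lambda_\zeta^2/2}\phi_v(y_0)f(y_0,u)\dd y_0},
\]
and this formula defines $s_\zeta$ for every $u\in[0,1]^d$. Complete the square at the fixed time $t$. The measure $e^{-\lambda_t^2/2}\phi_v(y_0)\dd y_0$ is then seen to be proportional to the law of
\[
y_0=\frac{\alpha_tv}{v_t}\,y+\sigma_t\sqrt{\frac v{v_t}}\,G,
\qquad\text{for which}\qquad
\lambda_t=\frac{\sigma_t}{v_t}\,y-\alpha_t\sqrt{\frac v{v_t}}\,G.
\]
All four coefficients are bounded uniformly in $t$. With this substitution,
\begin{equation}\label{eq:ratio}
-\sigma_\zeta s_\zeta(y,u)=\frac{\E[\lambda_\zeta\,e^Qf(y_0,u)]}{\E[e^Qf(y_0,u)]},\qquad Q=\frac{\lambda_t^2-\lambda_\zeta^2}2.
\end{equation}

Now let $\zeta$ be complex with $|\zeta-t|<2\Delta_t$. Both $\alpha_\zeta/\alpha_t-1$ and $\sigma_\zeta^2-\sigma_t^2$ are $O(\Delta_t)$. For small $c_0$, the root $\sigma_\zeta$ is therefore holomorphic, with $\sigma_\zeta/\sigma_t=1+O(c_0/R^2)$. The identity
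\[
\lambda_\zeta=\frac{\alpha_\zeta\sigma_t}{\alpha_t\sigma_\zeta}\,\lambda_t+\frac{1-\alpha_\zeta/\alpha_t}{\sigma_\zeta}\,y
\]
shows that $\lambda_\zeta-\lambda_t$ is a linear form in $(y,G)$ with coefficients $O(c_0/R^2)$. So $Q$ is a quadratic form with coefficients $O(c_0/R^2)$, and for $|y|\le R$,
\[
|Q|+|\partial_yQ|+|\partial_y^2Q|\le Cc_0(1+G^2),
\]
with $C$ independent of $c_0$. Fix $c_0$ so small that $\E|e^Q-1|\le c_f/(2B)$ and $\|e^Q\|_\beta\lesssim e^{G^2/4}$. Here and below, norms are taken in $(y,u)\in\Omega_R$ with $G$ fixed.

The denominator in \eqref{eq:ratio} now has modulus at least $c_f/2$. Since $\|f(y_0,u)\|_\beta\lesssim1$ and $\|\lambda_\zeta\|_\beta\lesssim R+|G|$, the denominator has norm $O(1)$ and the numerator has norm $O(R)$. By dominated convergence, \eqref{eq:ratio} extends $s_\zeta$ holomorphically to the disc, and $\|s_\zeta\|_\beta\le C_0R/\sigma_t$ there. By Cauchy's formula, the coefficient of $w^l$ in $s_{t+w\Delta_t}$ is the average
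\[
\frac1{2\pi}\int_0^{2\pi}s_{t+\Delta_te^{\mathrm i\vartheta}}\,e^{-\mathrm il\vartheta}\dd\vartheta,
\]
so it obeys the same norm bound. It is real because $s_\zeta$ is real for real $\zeta$. For the last assertion, take $w=0$ and $R=\max\{1,|y|\}$.
\end{proof}

From now on $R^2=12\max\{v,1\}\Lambda$, so that $R\asymp\sqrt\Lambda$.

\begin{lemma}[Score approximation]\label{lem:approx}
Some $\theta\in\cF$ satisfies $D_{\theta,h^0}(\bz)\lesssim\epsilon^2$ for all $\bz$.
\end{lemma}

\begin{proof}
Starting from $t_0$, set $t_{i+1}=t_i+\Delta_{t_i}/2$, and stop at the first $t_I\ge T$. As $\Delta_t\asymp\min\{t,1\}/\Lambda$, we have $I\lesssim\Lambda^2$. Let $\chi_0,\dots,\chi_I$ be the piecewise linear hat functions of this grid, which sum to one. Let $w_i(t)$ be $(t-t_i)/\Delta_{t_i}$ clipped to $[-\frac12,\frac12]$. On the support of $\chi_i$ we have $\sigma_t^2\le2\sigma_{t_i}^2$, and the clipping is inactive because $\Delta_t$ increases with $t$. Lemma \ref{lem:series} gives, on $\Omega_R\times[t_0,T]$,
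\[
s_t(y,u)=\sum_{i=0}^I\frac{C_0R}{\sigma_{t_i}}\sum_{l\ge0}\chi_i(t)\,w_i(t)^l\,g_{t_i,l}(y,u).
\]
Hat functions and clipping are exact ReLU networks of constant size. Three changes turn the whole sum into a network.
\begin{enumerate}
\item[(a)] Discard the terms with $l>3\Lambda$. This leaves $O(\Lambda^3)$ terms.
\item[(b)] Replace each $g_{t_i,l}$ by a network with uniform error $\epsilon/\Lambda$. Rescaled to the unit cube, $g_{t_i,l}$ has norm $O(R^\beta)$. By (F1), $O(N\Lambda)$ parameters suffice.
\item[(c)] Replace the monomial $(\chi,w,g)\mapsto\chi w^lg$ on $[0,1]\times[-\frac12,\frac12]\times[-2,2]$ by a network with uniform error $\epsilon^2$. Its derivatives of any fixed order are bounded uniformly in $l$. By (F1) with $m=3$ and $\gamma=6\beta$, $O(\epsilon^{-1/\beta}\Lambda)=O(N\Lambda)$ parameters suffice.
\end{enumerate}
Call the result $\theta$, after clipping the input $y$ to $[-R,R]$. Since $|w_i|\le\frac12$, the errors in (a) and (b) sum geometrically. On $\Omega_R\times[t_0,T]$ the three changes therefore cost
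\[
|\theta-s_t|\lesssim\frac R{\sigma_t}\,\epsilon^2+\frac R{\sigma_t}\,\frac\epsilon\Lambda+\frac{R\Lambda^3}{\sigma_{t_0}}\,\epsilon^2\lesssim\frac{\epsilon}{\sigma_t\sqrt\Lambda}.
\]
In particular $|\theta|\lesssim R/\sigma_t$ for every $y$. Joining and padding the subnetworks by the identity $x=x_+-(-x)_+$ gives depth $O(\Lambda)$ and $O(N\Lambda^4)$ nonzero parameters, each $O(\epsilon^{-2})$. So $\theta\in\cF$ when $A$ is large.

For $|y|>R$ we have $|\theta-s_t|\lesssim|y|/\sigma_t$, and \eqref{eq:sandwich} gives $\E[Y_t^2\mathbf 1\{|Y_t|>R\}]\lesssim e^{-R^2/(4v_t)}\le\epsilon^3$. By \eqref{eq:budget},
\[
D_{\theta,h^0}(\bz)\lesssim\Bigl(\frac{\epsilon^2}\Lambda+\epsilon^3\Bigr)\int_{t_0}^T\sigma_t^{-2}\dd t\lesssim\epsilon^2.\qedhere
\]
\end{proof}

The next lemma is the classical argument for bounded least squares, with the parameter count of \citet[Lemma 5]{sh}. A variance bound like \eqref{eq:cs} also appears in \citet{zhu}.

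\begin{lemma}[Score estimation]\label{lem:erm}
Fix $h$ and $\theta^*\in\cF$. Write $\ell_\theta=\ell(Y,\bZ;\theta,h)$ and $\cR(\theta)=\cR(\theta,h)$, and let $\Pn$ be the average over the target sample. Put
\[
V_\theta=\cR(\theta)-3\cR(\theta^*)-2\,\Pn(\ell_\theta-\ell_{\theta^*}).
\]
Then $P(\sup_{\theta\in\cF}V_\theta\ge x)\le2e^{-cnx/\Lambda^2}$ for all $x\ge C\epsilon^2$. In particular $\E\sup_{\theta\in\cF}V_\theta\lesssim\epsilon^2$.
\end{lemma}

\begin{proof}
For fixed $(Y,\bZ)$, let $\|\cdot\|$ be the $L^2$ norm in $(t,G)$, so that $\ell_\theta=\|\theta+G/\sigma_t\|^2$. By \eqref{eq:tuning} and \eqref{eq:budget}, $0\le\ell_\theta\le b$ for a number $b\asymp\Lambda^2$. The triangle inequality then gives
\begin{equation}\label{eq:cs}
(\ell_\theta-\ell_{\theta'})^2\le4b\,\|\theta-\theta'\|^2\qquad(\theta,\theta'\in\cF).
\end{equation}
Thus $U=\ell_\theta-\ell_{\theta^*}$ satisfies $|U|\le b$, $\E U=\cR(\theta)-\cR(\theta^*)$ and $\E U^2\le8b\{\cR(\theta)+\cR(\theta^*)\}$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,
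\[
\log\E e^{-U/(16b)}\le-\frac{\cR(\theta)-3\cR(\theta^*)}{32b}.
\]
Chernoff's bound yields $P(V_\theta\ge x)\le e^{-nx/(32b)}$ for each $\theta$.

Pad all hidden layers to width $W$. By induction over the layers, two networks whose parameters differ by at most $\varrho$ differ at $(y,u,t)$ by at most $\varrho L\{\kappa(W+1)\}^L(T+|y|)$. By \eqref{eq:cs}, some $\varrho$ with $\log(1/\varrho)\asymp\Lambda^2$ makes their losses differ by at most $\epsilon^2(1+|Y|)$. Group the members of $\cF$ by the positions of their nonzero parameters and by the values of these on a grid of mesh $\varrho$. Choose one member from each group. The resulting set $\mathcal N$ has $\log|\mathcal N|\lesssim K\log(LW\kappa/\varrho)\lesssim N\Lambda^6$, and
\[
\sup_{\theta\in\cF}V_\theta\le\max_{\theta\in\mathcal N}V_\theta+C\epsilon^2(1+\Pn|Y|).
\]
The first term reaches $x/2$ with probability at most $\exp\{CN\Lambda^6-nx/(64b)\}$. The second does so with probability at most $\exp(Cn-cnx/\epsilon^2)$, because $\E e^{|Y|}\lesssim1$. Both assertions now follow from $N\Lambda^8\le n\epsilon^2$.
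\end{proof}

The last lemma applies Girsanov's formula as in \citet{chen23}. We combine it with the Donsker--Varadhan inequality and a logarithmic test function, in the spirit of \citet{catoni}.

\begin{lemma}[Generated mean]\label{lem:mean}
For all $\theta\in\cF$, $h$ and $\bz$, the output of \eqref{eq:sampler} satisfies
\[
\E\widehat Y^6\lesssim(\Lambda/\epsilon)^3,\qquad|\E\widehat Y-\mu(\bz)|\lesssim\epsilon+D_{\theta,h}(\bz)/\epsilon.
\]
\end{lemma}

\begin{proof}
Variation of constants gives
\[
\widehat Y=e^{(T-t_0)/2}\Bigl\{\widetilde Y_0+\int_0^{T-t_0}e^{-r/2}\,\theta\dd r+\int_0^{T-t_0}e^{-r/2}\dd\mathsf B_r\Bigr\}.
\]
The first integral is at most $\int_0^Te^{-r/2}M_{T-r}\dd r\lesssim\sqrt\Lambda$ in absolute value. The second is centered normal with variance at most one. As $e^T=1/\epsilon$, the moment bound follows.

We next compare $\widehat Y$ with the output of an exact sampler. If $\nu_0=p_T$, let $\nu=p_T$. If $\nu_0=N(0,1)$, let $\nu$ be $\nu_0$ conditioned on $[-R,R]$. In either case, with $\mathsf W_1$ the Wasserstein distance,
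\begin{equation}\label{eq:nu}
\nu\le Cp_T,\qquad\KL(\nu\|\nu_0)\lesssim\epsilon^2,\qquad\mathsf W_1(\nu,p_T)\lesssim\sqrt\epsilon.
\end{equation}
Only the Gaussian case needs checking. The first bound follows from \eqref{eq:sandwich} and $|v_T-1|R^2\lesssim\epsilon\Lambda\le1$. The second holds because $P(|G|>R)\le2\epsilon^6$. For the third, couple $Y_T=\alpha_TY_0+\sigma_TG$ with $G$, and replace $G$ by a fresh draw from $\nu$ when $|G|>R$.

Let $Y'$ be the output of \eqref{eq:sampler} run with the true score from $\nu$. By (F2) and \eqref{eq:nu}, the law of its path is at most $C$ times that of the reversed forward process. Hence $\E Y'^6\lesssim1$. By (F3), the relative entropy $J$ of the law of $Y'$ with respect to that of $\widehat Y$ satisfies
\begin{equation}\label{eq:J}
J\lesssim\epsilon^2+D_{\theta,h}(\bz).
\end{equation}

To find the mean of $Y'$, put $F(y)=\E[Y_{t_0}\mid Y_T=y]$. Then $\E Y'=\int F\dd\nu$, while $\int Fp_T=\alpha_{t_0}\mu(\bz)=\mu(\bz)+O(\epsilon)$. Differentiating Bayes' formula gives
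\[
0\le F'(y)=\frac{\alpha_{T-t_0}}{\sigma_{T-t_0}^2}\operatorname{Var}(Y_{t_0}\mid Y_T=y)\lesssim\sqrt\epsilon.
\]
Indeed, by \eqref{eq:sandwich} the conditional density is at most $B/c_f$ times a normal density of variance at most $v_{t_0}$. The last bound in \eqref{eq:nu} now gives $|\E Y'-\mu(\bz)|\lesssim\epsilon$.

It remains to compare the means of $Y'$ and $\widehat Y$. For bounded $g$, Jensen's inequality gives $\E g(Y')\le J+\log\E e^{g(\widehat Y)}$. Take $g=\log(1+\psi)$ with $|\psi|\le\frac12$, and use $a-a^2\le\log(1+a)\le a$ for $|a|\le\frac12$. This yields
\[
\E\psi(Y')-\E\psi(\widehat Y)\le J+\E\psi(Y')^2.
\]
Let $\psi(y)$ be $\pm\epsilon y$ clipped to $[-\frac12,\frac12]$. Clipping changes the value by at most $32(\epsilon y)^6$, so
\[
\epsilon\,|\E Y'-\E\widehat Y|\le J+\epsilon^2\E Y'^2+32\epsilon^6\bigl(\E Y'^6+\E\widehat Y^6\bigr)\lesssim J+\epsilon^2+\epsilon^3\Lambda^3.
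\]
Since $\epsilon\Lambda^3\lesssim1$, the claim follows from \eqref{eq:J}.
\end{proof}

\section{Justification of Condition \eqref{eq:tacit}}

This section is not used in the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:needed}]
Take $x_0=0$ and $x_1=1$. For $a\in[0,1]$, let $q_a(y)=\phi_1(y)(1+\frac a2\sin y)$. This density has the form required by Assumption \ref{a:density}, and its mean is $a\mu_*$ with $\mu_*=e^{-1/2}/2$.

In each example $\Theta_h=\{h\}$ is a singleton, $n_s=n^2$, and the source stage has the same tuning as the target. The source law satisfies Assumption \ref{a:density} with embedding $h$, and $h$ ignores the proxies. Lemmas \ref{lem:approx} and \ref{lem:erm}, the latter with sample size $n_s$, then give $0\le\delta_s(h)\lesssim r_n^2$ and Assumption \ref{a:source} with $\epsilon_s\asymp r_n$ and $\xi=1/2$. In each example $\widehat\eta$ is also a constant function, so Assumption \ref{a:est} holds. When $\bH$ is absent, Assumption \ref{a:proxy} is trivial and we take exact proxies, so that $\omega=0$.

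\emph{Overlap.} Let $\bH$ be absent, let $X_k$ be binary with $P(X_k=1)\le n^{-2}$, and let $h=h^0=X_k$. The source outcome has density $q_0$, and Assumption \ref{a:transfer} is trivial. The target densities $q_0$ and $q_{X_k}$ give $\tau=0$ and $\tau=\mu_*$. With probability at least $1-1/n$ no unit is treated, and on this event $\widehat\tau$ has the same law in the two models. In one of them, $\E|\widehat\tau-\tau|\ge(1-1/n)\mu_*/2$.

\emph{Proxies in training.} Let $H\in\{0,1\}$ be a fair coin. Let $X_k$ equal $H$ with probability $3/4$ and $1-H$ otherwise, so that $\cT^2\le4$. Since $S_k=1/4+H/2$ determines $H$, Assumption \ref{a:proxy} holds and $h^0=HX_k$ is a function of $\bZ$. Give the target outcome the density $q_{HX_k}$ and the source outcome the density $q_0$. Let $\widehat\bS$ be the constant value that $\bS$ takes when $H=0$, and let $h\equiv0$. Then $h(\widehat\bZ)=h^0(\widehat\bZ)$. So both sides of Assumption \ref{a:transfer} vanish, and $\delta_s(h^0)=\delta_s(h)$. However, $\E\widehat\tau=0$ and $\tau=\mu_*/2$. This model does not depend on $n$.

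\emph{Source approximation.} Let $\bH$ be absent. Let the only predecessor $X_1$ of $X_k$ be uniform on $[0,1]$, and let $X_k$ be an independent fair coin, so that $\cT^2\le2$. Write $a(X_1)$ for the $m$th binary digit of $X_1$. Put $h^0=(X_1,X_k)$ and $h=(a(X_1),0)$. Give the target outcome the density $q_{X_k}$ and the source outcome the density $q_{a(X_1)}$.

At time $t$, the density $q_a$ has evolved into $\phi_1(y)\{1+\frac a2e^{-\sigma_t^2/2}\sin(\alpha_ty)\}$. The scores for $a=0$ and $a=1$ are therefore distinct and differ by at most $\alpha_t$. With Lemma \ref{lem:approx}, this shows that $\delta(h)$ and $\delta(h^0)$ are $O(1)$. Flipping the $m$th digit preserves the law of $X_1$, moves it by $2^{-m}$, and exchanges the two source scores. The networks in $\cF$ share a Lipschitz constant, so $\delta_s(h^0)\ge c$ once $m=m(n)$ is large enough. Since $\delta_s(h)\to0$, Assumption \ref{a:transfer} holds with a fixed $c_1$. However, $\E\widehat\tau=0$ and $\tau=\mu_*$.
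\end{proof}

\end{document}
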